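\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}_{\mathrm{out}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\LL}{L_{\mathcal{L}}}
\newcommand{\BL}{B_{\mathcal{L}}}
\newcommand{\Co}{C_{\mathrm{out}}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Spectrum-Adaptive Generalization Bounds\\ for Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

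\begin{document}
\maketitle

\begin{abstract}
The generalization gap of a trained Transformer can be bounded through the singular values of its weights. \citet{SI} proved such a bound in terms of Schatten quantities, with one index per matrix, chosen after training. We give an elementary proof of their theorem. We discard the small singular values of every weight matrix, then compare the network with its truncation and the truncation with zero. A single union bound over Hoeffding's inequality controls both comparisons. The resulting event does not involve the Schatten indices, so their post hoc selection needs no further argument. The proof also removes the dependence on the token length, the post hoc penalty, and the lower bound on the norms of nonzero weights.
\end{abstract}

\section{Introduction}

Transformers \citep{Vas} often generalize well with far more parameters than training examples. Complexity bounds seek properties of the learned weights that account for this. \citet{Ede} obtained bounds in terms of mixed $(2,1)$-norms, with logarithmic dependence on the token length. \citet{TT} eliminated that dependence by working with mixed $(1,1)$-norms.

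\citet{SI} replaced these norms by the Schatten quantities $\sum_i\sigma_i(W)^p$, which range from the rank at $p=0$ to the squared Frobenius norm at $p=2$. Their main theorem lets each matrix have its own index $p$, selected after the weights are seen. Its proof builds on parametric interpolation \citep{LA,LAL}. Each matrix is split into a low-rank part and a tail, and the tail is covered on the sample using a theorem of \citet{Zha}. These covers are composed through the layers and inserted into Dudley's integral. Further arguments then make the bound uniform over the indices and the radii.

In this paper, we split the network itself, once. If $f_{\tau}$ is obtained from $f$ by deleting small singular values, then $f_\tau$ has few parameters and $f-f_\tau$ has small amplitude. Plain parameter counting suffices for both pieces. A decomposition into a compressed network and a remainder was used for feedforward networks by \citet{SAN}, who controlled the remainder by local Rademacher complexity. Our observation is that Hoeffding's inequality for pairs of networks already gives the exponents of \citet{SI}, and gives them post hoc. Table~\ref{tab} compares the two proofs.

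\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Both use the elementary perturbation estimates for a Transformer block, which are proved here in Lemma~\ref{lem:lip}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Task & \citet{SI} & This paper\\
\midrule
Low-rank part & volumetric nets & volumetric nets\\
Spectral tail and readout & Zhang's covering theorem & the same nets\\
Combining layers & recursive sample-dependent covers & product of fixed nets\\
Concentration & Rademacher complexity, Dudley's integral & Hoeffding's inequality\\
Post hoc selection & index grid, dyadic peeling, rounding & no additional step\\
\bottomrule
\end{tabular}
\end{table}

We make two contributions.
\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{SI}, in both its full and its simplified form. The whole argument is in Appendices~\ref{app:pre}--\ref{app:main}.
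\item The bound we obtain (Theorem~\ref{thm:main}) displays all of its logarithms, is independent of the token length, and has no penalty for choosing the indices.
\end{itemize}
Appendix~\ref{app:rel} records the origins of the individual ingredients.

\section{Preliminaries}

\subsection{Notation}

The symbol $\lesssim$ hides a universal constant and no logarithms. The singular values of $W$ are $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$, and $\|W\|_2=\sigma_1(W)$. Put $\|W\|_{\mathrm{s},p}^p=\sum_i\sigma_i(W)^p$ for $p>0$ and $\|W\|_{\mathrm{s},0}^0=\rank W$. For a matrix $Z$, we abbreviate the largest Euclidean norm of a row by $|Z|=\|Z\|_{2\to\infty}$.

\subsection{Transformers}

The model is that of \citet{SI}, with token length $T$, hidden dimension $N$ and depth $L$. The weights $W^a\in\R^{N\times N}$ are indexed by $a\in\I=\{QK,V,M\}\times[L]$. Starting from $Z_0=X\in\R^{T\times N}$, layer $\ell$ computes
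\begin{align*}
H_\ell&=\mathrm{SoftMax}\bigl(Z_{\ell-1}W^{QK,\ell}Z_{\ell-1}^\top\bigr)Z_{\ell-1}W^{V,\ell},\\
Z_\ell&=\Pi\bigl(\phi(\Pi(H_\ell))W^{M,\ell}\bigr).
\end{align*}
The softmax, the activation $\phi:\R^N\to\R^N$, and the projection $\Pi$ onto the Euclidean unit ball act on each row. The output $f(X)$ is the inner product of a readout $w\in\R^N$ with a fixed row of $Z_L$, the CLS row.

Given positive constants $C_a$ and $\Co$, let $\F$ consist of the networks with $\|W^a\|_2\le C_a$ for all $a$ and $\|w\|_2\le\Co$. We regard a network as carrying its parameters.

\subsection{Generalization gap}

The loss satisfies $|\mathcal{L}|\le\BL$, and $\mathcal{L}(\cdot,y)$ is $\LL$-Lipschitz for every $y$. Let $P$ denote expectation under the data distribution, and $P_n$ the average over an i.i.d.\ sample $(X_i,Y_i)_{i\in[n]}$. Then
\[
\GAP(f)=\bigl|(P-P_n)\,\mathcal{L}(f(X),Y)\bigr|.
\]

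\section{Spectrum-adaptive post hoc generalization bounds}

We keep the assumption of \citet{SI} on the activation.

\begin{assumption}\label{asm}
The map $\phi$ fixes the origin and is $L_\phi$-Lipschitz for the Euclidean norm, where $L_\phi>0$.
\end{assumption}

For an input radius $b\ge0$, put $b_1=b$ and $b_\ell=1$ for $\ell\ge2$. Define
\[
\alpha_\ell=\prod_{k=\ell+1}^{L}L_\phi C_{M,k}C_{V,k}(1+4C_{QK,k}),
\]
\[
K_{QK,\ell}=2b_\ell^3C_{V,\ell}C_{M,\ell}L_\phi\alpha_\ell,\qquad
K_{V,\ell}=b_\ell C_{M,\ell}L_\phi\alpha_\ell,\qquad
K_{M,\ell}=L_\phi\alpha_\ell.
\]
Thus $K_{\star,\ell}$ is exactly the factor $L_\phi\gamma^{\star,(\ell)}\alpha^{(\ell)}$ of \citet{SI}. The logarithms in our bound are
\[
\Lambda_a=\log\bigl(nL(1+K_aC_a)\bigr),\qquad \Lambda=\sum_{a\in\I}\Lambda_a.
\]
All these quantities are nondecreasing in $b$ and independent of $T$.

\begin{theorem}[Post hoc bounds with explicit logarithms]\label{thm:main}
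Let $n\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $f\in\F$, all $\bm p\in[0,2]^{\I}$, and all $B>0$ with $\max_i|X_i|\le B$:
\begin{align*}
\GAP(f)&\lesssim\frac{\LL\Co}{\sqrt n}\sum_{a\in\I}
\bigl(\Lambda_a\|W^a\|_{\mathrm{s},p_a}^{p_a}\bigr)^{\frac1{p_a+2}}
\bigl(K_a\sqrt\Lambda\bigr)^{\frac{p_a}{p_a+2}}N^{\frac{p_a+1}{p_a+2}}\\
&\quad+\frac{\LL\Co}{n}+\BL\sqrt{\frac{\log(2/\delta)}{n}}.
\end{align*}
Here $K_a$, $\Lambda_a$ and $\Lambda$ are evaluated at radius $B$.
\end{theorem}

To compare this with \citet{SI}, introduce their complexity measure and one logarithmic factor:
\[
\mathfrak{B}_{\bm p}=\sum_{a\in\I}\bigl(\|W^a\|_{\mathrm{s},p_a}^{p_a}\bigr)^{\frac1{p_a+2}}(K_aL)^{\frac{p_a}{p_a+2}}N^{\frac{p_a+1}{p_a+2}},
\qquad
\lambda=1+\log\Bigl(L\bigl(1+\max_aK_aC_a\bigr)\Bigr).
\]

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, every $f\in\F$ satisfies
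\begin{equation}\label{eq:cor}
\GAP(f)\lesssim\LL\Co\sqrt{\frac{\lambda\log n}{n}}\inf_{\bm p\in[0,2]^{\I}}\mathfrak{B}_{\bm p}
+\frac{\LL\Co}{n}+\BL\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}
\end{corollary}

The full theorem of \citet[Theorem~D.11]{SI} states that, up to logarithmic factors not involving $n$ or $T$, the gap is at most
\begin{equation}\label{eq:SI}
\inf_{\bm p}\left[\LL\Co\sqrt{\frac{\log(nT)}{n}}\,R\,\mathfrak{B}_{\bm p}
+\BL\sqrt{\frac{\log(1/\delta)+\Omega}{n}}\right]
+\LL\Co\frac{(\log n)^{3/2}}{\sqrt n}.
\end{equation}
The rounding factor $R$ and the penalty $\Omega$ come from their discretization, and always satisfy $R\ge1$ and $\Omega\ge3L\log3$. Hence Eq.~\eqref{eq:cor} implies Eq.~\eqref{eq:SI} term by term, with suppressed factor $\sqrt\lambda$.

Their simplified theorem \citep[Theorem~3.1]{SI} treats $B$, $C_a$, $\Co$, $L_\phi$, $\LL$ and $\BL$ as constants. It replaces $K_a$ by an upper bound $O(C^L)$, $R$ by $1$, and $\Omega$ by $L\log(L+\log N)$. This too follows from Eq.~\eqref{eq:cor}, without their lower bound on nonzero $\|W^a\|_2$.

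\begin{remark}[The suppressed logarithm]\label{rem:log}
The factor $\lambda$ can have order $L$. The original proof suppresses the logarithm of $K_aC_a$ as well: it is part of $\log C_{2\to\infty}$ in Theorem~C.8 of \citet{SI}, evaluated at the radii chosen in their Theorem~D.6. Appendix~\ref{app:log} shows that no proof can replace $\sqrt\lambda$ by a power of $\log(nNLT)$.
\end{remark}

\section{Proof outline}

Take $\Co=1$. For this outline, suppose that all inputs satisfy $|X|\le b$, and write $\Delta(f)$ for the signed generalization gap.

\subsection{One inequality for all pairs of networks}

Changing $W^a$ by $\eta$ in spectral norm changes the output by at most $K_a\eta$. Therefore the networks with ranks $\bm r=(r_a)_{a\in\I}$ have a uniform $O(1/n)$-net of log-cardinality $O(s(\bm r))$, where
\begin{equation}\label{eq:s}
s(\bm r)=N\sum_{a\in\I}\Lambda_ar_a.
\end{equation}
Apply Hoeffding's inequality to every pair of net points. Up to discretization and confidence terms, any two networks with ranks $\bm r$ and $\bm r'$ then satisfy
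\[
|\Delta(f)-\Delta(f')|\lesssim\LL\|f-f'\|_\infty\sqrt{\frac{s(\bm r)+s(\bm r')}{n}}.
\]

\subsection{Truncation and post hoc selection}

Given thresholds $\tau_a>0$, let $f_\tau$ keep only the $r_a(\tau_a)=\#\{i:\sigma_i(W^a)>\tau_a\}$ leading singular components of each $W^a$. Using the inequality for the pairs $(f,f_\tau)$ and $(f_\tau,0)$ gives
\begin{equation}\label{eq:thr}
\GAP(f)\lesssim\frac{\LL}{\sqrt n}\Biggl[N\sqrt\Lambda\sum_aK_a\tau_a+\sqrt{N\sum_a\Lambda_a\,r_a(\tau_a)}\Biggr]
+\frac{\LL}{n}+\BL\sqrt{\frac{\log(2/\delta)}{n}}
\end{equation}
for all networks and all thresholds at once. The Schatten indices enter only afterwards, through the deterministic inequality $r_a(\tau)\le\|W^a\|_{\mathrm{s},p}^p\,\tau^{-p}$. Balancing the two contributions of each matrix proves the theorem.

\section{Examples}

Suppose that $\|W^a\|_{\mathrm{s},p}^p\le S$ and $K_a\le C^L$ for all $a$. With a common threshold $\tau$, the bracket in Eq.~\eqref{eq:thr} is at most a constant times $\sqrt{\lambda\log n}\,(NL^{3/2}C^L\tau+\sqrt{NLS}\,\tau^{-p/2})$. Equating the two terms gives the leading factor
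\[
S^{\frac1{p+2}}C^{\frac{Lp}{p+2}}L^{\frac{3p+2}{2p+4}}N^{\frac{p+1}{p+2}}.
\]
This recovers the three rates of \citet[Table~2]{SI}.

\begin{example}[Frobenius constraints]
If $\|W^a\|_F\le C_F$, then $p=2$ gives $\sqrt{C_F}\,C^{L/2}LN^{3/4}$.
\end{example}

\begin{example}[Rank constraints]
If $\rank W^a\le r$, then $p=0$ gives $\sqrt{rLN}$. Taking $r=N$ gives $\sqrt L\,N$ under spectral norm constraints alone.
\end{example}

\section{Conclusion}

The spectrum-adaptive post hoc bound follows from parameter counting applied to two differences of networks. The architecture is used only through its Lipschitz dependence on the weights, its bounded output, and the fact that zero weights give zero output.

Our argument bypasses the auxiliary results of \citet{SI} on empirical covering numbers and on a common index with unequal radii, and we do not reprove them. It also retains their simplified architecture and their worst-case propagation factors.

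\appendix

\section{Additional related work}\label{app:rel}

\subsection{Generalization bounds for Transformers}

The theorem reproved here is due to \citet{SI}, and we know of no other earlier proof. Lemma~\ref{lem:lip} collects perturbation estimates of \citet{Ede} and \citet{SI} into one calculation with the same constants.

\subsection{Compression, parameter counting, and chaining}

Spectral truncation was used to bound the risk of a compressed network by \citet{Aro}, and of the original network by \citet{SAN}. Bounding the retained rank by a Schatten quantity and then optimizing the threshold comes from parametric interpolation \citep{LA,LAL}. \citet{LS} cover networks through their Lipschitz dependence on the weights in spectral norm. Covering low-rank matrices through their factors is standard; see \citet{CP}.

Weighted union bounds over increments belong to the chaining literature; see \citet{AB}, and \citet{LX} for recent hypothesis-dependent bounds. Our argument is a chain with two links. It uses none of these works as a black box.

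\section{Mathematical preliminaries}\label{app:pre}

\begin{fact}[\citealp{Hoe}]\label{f:hoe}
If $\psi$ is a fixed function with $|\psi|\le m$, and $x>0$, then $|(P-P_n)\psi|\le m\sqrt{2x/n}$ with probability at least $1-2e^{-x}$.
\end{fact}

\begin{fact}\label{f:net}
For $0<\eta\le1/3$, the unit ball of any $d$-dimensional normed space contains an $\eta$-net of itself with at most $\eta^{-2d}$ points.
\end{fact}
\begin{proof}
Take a maximal $\eta$-separated subset. Comparing volumes bounds its size by $(1+2/\eta)^d\le\eta^{-2d}$.
\end{proof}

\begin{fact}\label{f:soft}
For $x,y\in\R^T$, we have $\|\mathrm{SoftMax}(x)-\mathrm{SoftMax}(y)\|_1\le2\|x-y\|_\infty$.
\end{fact}
\begin{proof}
At a point where the softmax equals $\pi$, its derivative in direction $h$ has entries $\pi_j(h_j-\langle\pi,h\rangle)$. Their absolute values sum to at most $2\|h\|_\infty$.
\end{proof}

\section{Metric entropy bounds}\label{app:ent}

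From now on $\Co=1$. This loses nothing, since we may replace $w$ by $w/\Co$ and $\mathcal{L}(u,y)$ by $\mathcal{L}(\Co u,y)$. Fix a deterministic radius $b\ge0$, evaluate $K_a$ and $\Lambda_a$ at $b$, and put $\|f\|_b=\sup_{|X|\le b}|f(X)|$. The final projection ensures that $\|f\|_b\le1$ for all $f\in\F$.

\subsection{Dependence on the weights}

\begin{lemma}\label{lem:lip}
If $f,f'\in\F$ have parameters $(W,w)$ and $(W',w')$, then
\[
\|f-f'\|_b\le\|w-w'\|_2+\sum_{a\in\I}K_a\|W^a-W'^a\|_2.
\]
\end{lemma}
\begin{proof}
Run both networks on an input with $|X|\le b$. Put $d_\ell=|Z_\ell-Z'_\ell|$ and $\epsilon_a=\|W^a-W'^a\|_2$. Fix a layer $\ell$ and omit it from the indices $a$.

The layer inputs $Z,Z'$ satisfy $|Z|,|Z'|\le b_\ell$. Hence corresponding attention logits differ by at most $b_\ell^2\epsilon_{QK}+2b_\ell C_{QK}d_{\ell-1}$. By Fact~\ref{f:soft}, corresponding rows of the attention matrices $A,A'$ differ in $\ell_1$ by at most twice this amount. The rows of $A'$ are probability vectors, so the identity
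\[
H_\ell-H'_\ell=(A-A')ZW^V+A'(Z-Z')W^V+A'Z'(W^V-W'^V)
\]
gives
\[
|H_\ell-H'_\ell|\le C_V(1+4b_\ell^2C_{QK})\,d_{\ell-1}+2b_\ell^3C_V\epsilon_{QK}+b_\ell\epsilon_V.
\]
The projection $\Pi$ is $1$-Lipschitz and $|\phi(\Pi(\cdot))|\le L_\phi$. Therefore
\[
d_\ell\le L_\phi C_M|H_\ell-H'_\ell|+L_\phi\epsilon_M.
\]
Multiply by $\alpha_\ell$. Since $d_0=0$ and $b_\ell=1$ for $\ell\ge2$, we obtain
\[
\alpha_\ell d_\ell\le\alpha_{\ell-1}d_{\ell-1}+\sum_{\star\in\{QK,V,M\}}K_{\star,\ell}\,\epsilon_{\star,\ell}.
\]
Sum over $\ell$, and use $\alpha_L=1$ and $|f(X)-f'(X)|\le\|w-w'\|_2+d_L$.
\end{proof}

\subsection{Nets for networks of given ranks}

Recall $s(\bm r)$ from Eq.~\eqref{eq:s}, where $\bm r\in\{0,\dots,N\}^{\I}$. Since $e^{-\Lambda_a}\le1/(3L)$, summing geometric series gives
\begin{equation}\label{eq:kraft}
\sum_{\bm r}e^{-s(\bm r)}\le\Bigl(1-\frac1{3L}\Bigr)^{-3L}<4.
\end{equation}

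\begin{lemma}\label{lem:net}
For each $\bm r$ there is a deterministic set $\G_{\bm r}\subset\F$ of at most $e^{6s(\bm r)}$ networks such that every $f\in\F$ with ranks $\bm r$ satisfies $\|f-g\|_b\le7/n$ for some $g\in\G_{\bm r}$.
\end{lemma}
\begin{proof}
If $\bm r=0$, then $f=0$ for every readout, and one network suffices. Suppose that $\bm r\ne0$, so that $s(\bm r)\ge N\log n$.

By the singular value decomposition, $W^a=C_aU_1U_2^\top$ with $U_1,U_2$ in the spectral norm unit ball of $\R^{N\times r_a}$. Round both factors to an $e^{-\Lambda_a}$-net of that ball. The new matrix has norm at most $C_a$ and is within $2C_ae^{-\Lambda_a}$ of $W^a$. Round $w$ to a $(1/n)$-net of the Euclidean unit ball. By Lemma~\ref{lem:lip}, the network moves by at most
\[
\frac1n+\sum_a2K_aC_ae^{-\Lambda_a}\le\frac1n+3L\cdot\frac2{nL}=\frac7n.
\]
By Fact~\ref{f:net}, the number of possible results is at most $n^{2N}\prod_ae^{4Nr_a\Lambda_a}\le e^{6s(\bm r)}$.
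\end{proof}

\section{Proofs of the main results}\label{app:main}

\subsection{Concentration for pairs of networks}

For the fixed radius $b$, define
\[
\Delta(f)=(P-P_n)\bigl[\mathcal{L}(f(X),Y)\,\mathbf{1}\{|X|\le b\}\bigr].
\]

\begin{proposition}\label{prop:pair}
Let $t>0$. With probability at least $1-32e^{-t}$, all $f,f'\in\F$, with respective ranks $\bm r,\bm r'$, satisfy
\[
|\Delta(f)-\Delta(f')|\lesssim\LL\|f-f'\|_b\sqrt{\frac{s(\bm r)+s(\bm r')}{n}}+\frac{\LL}{n}+\BL\sqrt{\frac tn}.
\]
\end{proposition}
\begin{proof}
For $g\in\G_{\bm r}$ and $g'\in\G_{\bm r'}$, the two losses differ on $\{|X|\le b\}$ by at most $\min\{\LL\|g-g'\|_b,\,2\BL\}$. Fact~\ref{f:hoe} with $x=7s(\bm r)+7s(\bm r')+t$ gives
\begin{equation}\label{eq:pair}
|\Delta(g)-\Delta(g')|\le\LL\|g-g'\|_b\sqrt{\frac{14(s(\bm r)+s(\bm r'))}{n}}+2\BL\sqrt{\frac{2t}{n}}
\end{equation}
except with probability $2e^{-x}$. By Lemma~\ref{lem:net} and Eq.~\eqref{eq:kraft}, these probabilities sum over all $\bm r,\bm r',g,g'$ to at most
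\[
2e^{-t}\Bigl(\sum_{\bm r}e^{-s(\bm r)}\Bigr)^2\le32e^{-t}.
\]

Now let $f,f'$ be arbitrary. The map $\Delta$ is $2\LL$-Lipschitz for $\|\cdot\|_b$, which settles the case $\|f-f'\|_b\le1/n$. Otherwise, choose $g,g'$ by Lemma~\ref{lem:net}. Replacing $f,f'$ by $g,g'$ costs at most $28\LL/n$, and
\[
\|g-g'\|_b\le\|f-f'\|_b+14/n\le15\|f-f'\|_b.
\]
Eq.~\eqref{eq:pair} completes the proof.
\end{proof}

\subsection{Obtaining the post hoc bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=\log(37/\delta)\lesssim\log(2/\delta)$. We may assume $t<n$, since $\GAP(f)\le2\BL$.

\emph{The event.} The theorem bounds the inputs only on the sample, so we take $b$ to be a quantile of $|X|$:
\[
\Pr(|X|>b)\le t/n\le\Pr(|X|\ge b).
\]
Then $b\le\max_i|X_i|$ except with probability $(1-t/n)^n\le e^{-t}$. By Fact~\ref{f:hoe}, except with probability $4e^{-t}$,
\[
P_n\mathbf{1}\{|X|>b\}\le t/n+\sqrt{2t/n}
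\qquad\text{and}\qquad
|\Delta(0)|\le\BL\sqrt{2t/n},
\]
where $0$ is the network with all parameters zero. With probability at least $1-37e^{-t}=1-\delta$, these statements and Proposition~\ref{prop:pair} all hold. The rest of the proof is deterministic. Inputs with $|X|>b$ have mass $\lesssim\sqrt{t/n}$ under both $P$ and $P_n$, so every $f$ satisfies
\[
\GAP(f)\lesssim|\Delta(f)-\Delta(0)|+\BL\sqrt{t/n}.
\]

\emph{Truncation.} Fix $f$ and thresholds $\tau_a>0$. Form $f_\tau\in\F$ by setting to zero the singular values of $W^a$ that are at most $\tau_a$, and keeping $w$. Then
\[
|\Delta(f)-\Delta(0)|\le|\Delta(f)-\Delta(f_\tau)|+|\Delta(f_\tau)-\Delta(0)|.
\]
Apply Proposition~\ref{prop:pair} to both terms. For the first, Lemma~\ref{lem:lip} gives $\|f-f_\tau\|_b\le\sum_aK_a\tau_a$, and both values of $s$ are at most $N^2\Lambda$. For the second, $\|f_\tau\|_b\le1$, and the values of $s$ are $N\sum_a\Lambda_ar_a(\tau_a)$ and $0$. This proves Eq.~\eqref{eq:thr} at radius $b$. By monotonicity, it holds at every radius $B\ge\max_i|X_i|$. We now evaluate $K_a$, $\Lambda_a$ and $\Lambda$ at such a radius $B>0$.

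\emph{The thresholds.} Fix $\bm p$ and put $S_a=\|W^a\|_{\mathrm{s},p_a}^{p_a}$. We have $r_a(\tau_a)\le S_a\tau_a^{-p_a}$, including when $p_a=0$. The bracket in Eq.~\eqref{eq:thr} is therefore at most
\[
\sum_a\Bigl(N\sqrt\Lambda\,K_a\tau_a+\sqrt{N\Lambda_aS_a}\;\tau_a^{-p_a/2}\Bigr).
\]
If $S_a=0$, let $\tau_a\downarrow0$. Otherwise choose $\tau_a^{p_a+2}=\Lambda_aS_a/(N\Lambda K_a^2)$. Both terms of the $a$-th summand then equal
\[
(\Lambda_aS_a)^{\frac1{p_a+2}}\bigl(K_a\sqrt\Lambda\bigr)^{\frac{p_a}{p_a+2}}N^{\frac{p_a+1}{p_a+2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\Lambda_a\le\lambda\log n$ and $\Lambda\le3L\lambda\log n$. Since $\frac1{p+2}+\frac{p}{2(p+2)}=\frac12$, it follows that
\[
\Lambda_a^{\frac1{p+2}}\bigl(\sqrt\Lambda\bigr)^{\frac p{p+2}}
\le\sqrt{\lambda\log n}\,\bigl(\sqrt{3L}\bigr)^{\frac p{p+2}}
\lesssim\sqrt{\lambda\log n}\;L^{\frac p{p+2}}.
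\]
Substitute this into Theorem~\ref{thm:main} and take the infimum over $\bm p$.
\end{proof}

\begin{remark}[Matrixwise logarithms]
In the simplified regime $K_aC_a=O(C^L)$, we have $\Lambda=O(L^2\log n)=O(L^2\Lambda_a)$ for every $a$. The $a$-th summand in Theorem~\ref{thm:main} is then $O(\sqrt{\Lambda_a})$ times the $a$-th summand of $\mathfrak{B}_{\bm p}$. Thus each matrix pays only for the logarithm of its own factor $K_a$, as in the original proof.
\end{remark}

\section{Necessity of the suppressed logarithm}\label{app:log}

This appendix supports Remark~\ref{rem:log} and is not used in the proof. The construction adapts the bit-extraction idea of \citet{BMM}. Its activation is not coordinatewise, which Assumption~\ref{asm} permits.

\begin{proposition}\label{prop:low}
For each integer $k\ge2$, set
\[
T=1,\qquad N=k^2+2,\qquad L=k+\lceil2\log_2k\rceil,\qquad n=\lfloor k^5/2\rfloor.
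\]
There is a learning problem with $C_a=2$, $L_\phi=\sqrt2$ and $B=\Co=\LL=\BL=1$ in which, for every sample, some $f\in\F$ satisfies $\GAP(f)\ge1/2$ and $\mathfrak{B}_{\bm 0}\lesssim k^2$. The nonzero weights of $f$ have spectral norm at least $1$.
\end{proposition}
\begin{proof}
Put $d=k^2$ and $\rho=2^{-k}/d$. Identify the grid $\Gamma=\rho\{0,\dots,2^k-1\}^d$ with the binary strings of length $dk$, and let $\beta_j(v)$ be the $j$-th bit of $v\in\Gamma$. Put $z_j=j/(2dk)$ for $j\in[dk]$. The points $(v,z_j)$ and the origin are $\rho$-separated. Hence
\[
h(v,z_j)=\rho\,\beta_j(v),\qquad h(0,0)=0
\]
defines a $1$-Lipschitz function on these points. Extend it to $\R^{d+1}$ by $h(x)=\min_{x'}\{h(x')+\|x-x'\|_2\}$, where $x'$ ranges over them. On $\R^d\times\R\times\R$, set $\phi(v,z,y)=(0,0,y+h(v,z))$.

Let $X$ be uniform on the $k^5$ points $X_{ij}=(e_i/2,z_j,0)$, where $i\in[d]$ and $j\in[dk]$. Let $Y=0$ and $\mathcal{L}(u,y)=\min\{|u-y|,1\}$.

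Take any $d\times d$ matrix $G$ with rows in $\Gamma$, so that $\|G\|_2\le\|G\|_F\le1$. Let $E$ project onto the last coordinate. Choose $W^{V,1}=\operatorname{diag}(2G,1,0)$ and $W^{V,\ell}=E$ for $\ell\ge2$. In every layer take $W^{QK,\ell}=0$ and $W^{M,\ell}=2E$, and let $w=e_N$.

The first layer maps $X_{ij}$ to $(0,0,2\rho\beta_j(G_{i\cdot}))$. Each later layer doubles the last coordinate and caps it at $1$. Since $2^L\rho\ge1$, we get $f(X_{ij})=\beta_j(G_{i\cdot})$. We can therefore choose $G$ so that $f=0$ on the sample and $f=1$ on all other inputs, which gives $\GAP(f)\ge1/2$. Finally,
\[
\mathfrak{B}_{\bm 0}=\sum_a\sqrt{N\rank W^a}\le N+2L\sqrt N\lesssim k^2.\qedhere
\]
\end{proof}

In this family, $\mathfrak{B}_{\bm0}/\sqrt n=O(k^{-1/2})$ and $\log(nNLT)=O(\log k)$, while $\lambda\asymp k$. Thus the factor $\sqrt\lambda$ in Eq.~\eqref{eq:cor} cannot be replaced by a smaller power of $\lambda$, or by any fixed power of $\log(nNLT)$.

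\end{document}
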